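# Asynchronous Data Augmentation Without Synchronization: Ergodicity Under Fair Schedules and the Sharp Cost of Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous and distributed data augmentation (ADDA) algorithm of Zhou, Khare and Srivastava refreshes only the missing data held by workers that report in time. Their ergodicity theorem requires a fixed reporting rule under which the manager waits for all workers with probability $\epsilon>0$. We remove both requirements. If the parent data augmentation chain is irreducible, then ADDA converges in total variation under every fair schedule, even with $\epsilon=0$ and unbounded gaps between reports, and both conditions are necessary. We also determine the worst-case cost of delays. If the parent has spectral gap $\gamma$ and every worker reports during $L$ consecutive iterations, then these iterations reduce the $\chi^2$-divergence from the posterior by a fraction of at least $c\gamma\log^2(2L)/L$, where $c$ is an absolute constant. Gaussian models attain this order, including the logarithm. For fixed reporting rules with reporting probabilities bounded below, ADDA is geometrically ergodic from almost every state exactly when its parent is.

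## 1 Introduction

A data augmentation (DA) algorithm samples from a posterior distribution by alternating two steps. The I step draws missing data given the parameter, and the P step draws the parameter given the missing data. In large problems the I step dominates the cost. It can be spread over $k$ workers when the missing data split into conditionally independent blocks, but every iteration then waits for the slowest worker.

Zhou, Khare and Srivastava [1] introduced ADDA to avoid this wait. With probability $1-\epsilon$, the manager performs the P step as soon as an $r$-fraction of the workers has reported. With probability $\epsilon$, it waits for all of them. Their main result, Theorem 2.1, gives Harris ergodicity when $\epsilon>0$, the parent chain is Harris ergodic, and the parent kernel is absolutely continuous with respect to the posterior. They prove geometric ergodicity separately in three models. They leave open the case $\epsilon=0$, which their simulations use, and the question whether geometric ergodicity is inherited in general. Their analysis also uses the same reporting rule at every iteration, so it does not describe a cluster whose load changes over time.

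Comparison theorems for Gibbs samplers give partial answers. Andrieu, Lee and Vihola [2] compare the spectral gap of a DA chain with that of a chain in which one step is replaced by a fixed reversible move; see also [3, 4]. Together with the Efron–Stein argument [5], this handles the spectral gap for a fixed reporting rule. Positivity of the gap is shared by all cycles and mixtures of a given family of Gibbs steps [6, 7]. Gaitonde and Mossel [8] give a quantitative comparison that is sharp for general projections, and [9, 10] extend such comparisons to other reversible updates. For $L$ ADDA iterations with distinct reporting sets that cover all workers, Theorem 1.3 of [8] gives a contraction of order $\gamma/L^2$.

Less is known for arbitrary update orders. On a finite state space with a positive target, it is enough to update every coordinate infinitely often [11]. On general spaces, arbitrary products of finitely many conditional expectations converge weakly [12], but they can diverge in norm [13]. Bauschke [14] proves norm convergence of products of projections under a regularity condition on every subfamily. For ADDA, that condition would require spectral gaps for the parent and for its conditional versions.

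Our contributions are in Section 2. Theorem 2.1 characterizes convergence under time-varying schedules, assumes no spectral gap, and contains Theorem 2.1 of [1]. Theorem 2.2 improves the contraction $\gamma/L^2$ to $\gamma\log^2(2L)/L$, uniformly over models and numbers of workers. Theorem 2.3 shows that this order is optimal. Section 3 returns to the three models of [1], and Section 4 discusses limitations. All proofs are in the Supplement.

## 2 ADDA Under General Schedules

### 2.1 The General Framework

We suppress the observed data and write $[k]=\{1,\dots,k\}$. The missing data $x=(x_1,\dots,x_k)$ and the parameter $\theta\in\Theta$ take values in spaces with countably generated $\sigma$-algebras and $\sigma$-finite measures $\mu=\mu_1\times\dots\times\mu_k$ and $\nu$. The posterior $\Pi$ has density
$$f(x,\theta)=\pi(\theta)\prod_{i=1}^k f_i(x_i\mid\theta),$$
and $\Pi_x$ is its $x$-marginal. The functions $f_i(\cdot\mid\theta)$ and $f(\cdot\mid x)$ are probability densities for every $\theta$ and $x$. We take $f(\theta\mid x)=f(x,\theta)/\int f(x,\cdot)\,d\nu$ whenever the denominator is positive and finite.

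A *schedule* is a sequence of distributions $w_t(\cdot\mid\theta)$ on the subsets of $[k]$. Iteration $t\ge1$ produces $\Phi_t=(x^{(t)},\theta^{(t)})$ as follows.

**AD-I step.** Draw the set $S_t$ of reporting workers from $w_t(\cdot\mid\theta^{(t-1)})$. For $i\in S_t$, draw $x_i^{(t)}$ independently from $f_i(\cdot\mid\theta^{(t-1)})$. Keep the other blocks.

**AD-P step.** Draw $\theta^{(t)}$ from $f(\cdot\mid x^{(t)})$.

As in the analysis of [1], the reporting set may depend on the current parameter, but given that parameter it carries no information about the values drawn. A random load process that the sampler does not influence is covered by conditioning on it.

Let $p_{t,i}(\theta)=\sum_{S\ni i}w_t(S\mid\theta)$ be the probability that worker $i$ reports at iteration $t$. A schedule is *homogeneous* if $w_t$ does not depend on $t$, and we then put
$$p_*=\min_i\inf_\theta p_{1,i}(\theta).$$
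The schedules of [1] are homogeneous with $p_*\ge\epsilon$. If the workers are exchangeable, then $p_*\ge r$ even when $\epsilon=0$.

### 2.2 Convergence and Harris Ergodicity

We call the parent *irreducible* if every event that agrees $\Pi$-almost surely both with an event determined by $x$ and with an event determined by $\theta$ has probability $0$ or $1$. Harris ergodicity of the parent implies this, because conditioning $\Pi$ on such an event gives another invariant distribution.

**Assumption 2.1.** There are a measurable $g:\Theta\to(0,1]$ and numbers $a_{t,i}\in[0,1]$ such that $g(\theta)a_{t,i}\le p_{t,i}(\theta)\le a_{t,i}$ for all $t,i,\theta$.

Such a schedule is *fair* if $\sum_t a_{t,i}=\infty$ for every $i$. Any schedule that does not depend on $\theta$ satisfies the assumption with $g=1$. In particular, a deterministic sequence of reporting sets is fair exactly when each worker appears infinitely often. A homogeneous schedule with all $p_{1,i}(\theta)>0$ is fair, with $a_{t,i}=1$ and $g=\min_i p_{1,i}$.

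**Theorem 2.1.** *Let Assumption 2.1 hold. If the parent is irreducible and the schedule is fair, then*
$$\|\mathcal L(\Phi_t)-\Pi\|_{\rm TV}\longrightarrow0\tag{1}$$
*in each of the following cases.*

*(a) The initial distribution is absolutely continuous with respect to $\Pi$.*

*(b) The initial state is any $z$ with $\Pr_z\{f(\Phi_t)=0\}\to0$, and $\inf g>0$.*

*(c) The density $f$ is positive everywhere, and the initial state is any $(x,\theta)$ at which the marginal densities $\int f\,d\mu_{B^c}\,d\nu$ of the subvectors $x_B$, $B\subseteq[k]$, are finite.*

*Conversely, suppose that no block has a degenerate posterior distribution. If (1) holds for all absolutely continuous initial distributions and all starting times, then the parent is irreducible and the schedule is fair.*

The condition on $z$ in (b) is necessary for (1), since $\Pi(f=0)=0$. This gives an exact criterion for Harris ergodicity.

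**Corollary 2.1.** *For a homogeneous schedule with $p_*>0$, ADDA is Harris ergodic if and only if the parent is irreducible and $\Pr_z\{f(\Phi_t)=0\}\to0$ for every $z$. Both conditions hold when $f$ is positive everywhere. They also hold under the hypotheses of Theorem 2.1 of [1].*

The proof in [1] relies on the ADDA kernel containing the parent kernel as a mixture component, which can fail when $\epsilon=0$. We instead use the joint density to obtain a compactness property on bounded functions (Lemma A.1). This property replaces the regularity hypothesis in the approach of [14]. The passage to individual initial states, once every block has been refreshed, follows an idea of Roberts and Rosenthal [15].

### 2.3 Geometric Ergodicity and the Cost of Delays

Let $K_t$ be the Markov operator that draws $\theta$ given $x$ and then performs the $t$th AD-I step. Let $K_{\rm DA}$ be the same operator when all workers report. Operator norms are taken on $L_0^2$, the mean-zero subspace of $L^2(\Pi_x)$. The spectral gap of the parent is $\gamma=1-\|K_{\rm DA}\|$.

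For a window of iterations $s+1,\dots,s+L$, define
$$\rho=\|K_{s+L}\cdots K_{s+1}\|,\qquad 
\alpha=\min_i\inf_\theta\Big\{1-\prod_{t=s+1}^{s+L}\big(1-p_{t,i}(\theta)\big)\Big\}.$$
For $s\ge1$, the $\chi^2$-divergence of $\mathcal L(\Phi_{s+L})$ from $\Pi$ is at most $\rho^2$ times that of $\mathcal L(\Phi_s)$. If the reporting sets are deterministic and cover all workers, then $\alpha=1$.

**Theorem 2.2.** *There is an absolute constant $c>0$ such that, for every model, every $k$, every schedule and every window of length $L$,*
$$1-\rho^2\ \ge\ \frac{\alpha\gamma}{L}\,\max\Big\{\frac1{24},\ c\log^2(2L)\Big\}.$$

The logarithm here is a gain. The next theorem shows that no larger gain is possible.

**Theorem 2.3.** *Let $L=2^J$ with $J\ge3$, and let $0<\gamma\le1/9$. There are a Gaussian model with $k=4L-2$ scalar blocks and parent gap $\gamma$, and deterministic sets $S_1,\dots,S_L$ of size $J+2$ covering $[k]$, such that*
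$$1-\rho^2\le
\begin{cases}
114\,\gamma J^2/L,&\gamma\le 1/(4J^2),\\[2pt]
53\,L^{-1+\log_2(1+2\sqrt\gamma)},&\text{otherwise.}
\end{cases}$$
*If these sets are used alternately in forward and reverse order, then the operator of the first $2nL$ iterations has norm exactly $\rho^{2n}$.*

Consider the schedules in which every worker reports during each successive window of $L$ iterations. By the two theorems, the worst-case ratio of the relaxation time of ADDA, measured in iterations, to the parent's $1/\gamma$ has exact order
$$L^2/\log^2L .$$
The second case of Theorem 2.3 shows that the contraction per window can vanish as $L$ grows even when $\gamma$ is fixed.

Homogeneous schedules behave better. The next result answers the inheritance question of [1]. Its gap inequality is the case $L=1$ of one step in our proof, and it can also be deduced from [2] and [5]. We call a chain geometrically ergodic if there is $\lambda<1$ such that its total variation distance from $\Pi$ is at most $C(z)\lambda^t$, with $C(z)<\infty$ for $\Pi$-almost every initial state $z$.

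**Corollary 2.2.** *For a homogeneous schedule with $p_*>0$,*
$$p_*\gamma\le1-\|K_1\|\le\gamma,$$
*and ADDA is geometrically ergodic if and only if its parent is. In that case every $\varphi\in L^2(\Pi)$ satisfies a central limit theorem (CLT) in stationarity, and from every initial state if ADDA is Harris ergodic. For functions of $\theta$, the asymptotic variances satisfy $\sigma^2_{\rm DA}\le\sigma^2_{\rm ADDA}\le\sigma^2_{\rm DA}/p_*$.*

## 3 Applications

The three models of [1] have positive joint densities. Hence ADDA converges from every initial state under every fair schedule with $\inf g>0$. Once $\gamma>0$ is known, Theorem 2.2 gives a geometric rate, and every homogeneous schedule with $p_*>0$ has a CLT from every initial state.

### 3.1 Logistic Regression and Variable Selection

The Pólya-Gamma parent with a normal prior and binary responses is uniformly ergodic [16], so $\gamma>0$. For binomial responses, we apply Theorem 3.1 of [1] with any one positive $\epsilon$ and obtain $\gamma>0$ from Corollary 2.2. For the Bayesian lasso with sample size $n\ge3$, Theorem 3.2 of [1] gives $\gamma>0$ in the same way. The conclusions above therefore hold in both models with $\epsilon=0$.

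### 3.2 Linear Mixed-Effects Modeling

In this subsection we use the notation of [1, Section 3.3], with $\Gamma=I_q$. There are $n$ observations, $m$ subjects, $p$ fixed effects and $q$ random effects. The matrices $X$ and $Z_i$ have full column rank, and $s,a,V_\beta$ are prior parameters. Theorem 3.3 of [1] gives geometric ergodicity when
$$s-q-1>\frac{(1-\epsilon)m}{\epsilon},\qquad \frac{p+mq}{n+a-p-2}(I-H)\prec\epsilon I-H,\tag{2}$$
where $H=X(V_\beta+X^\top X)^{-1}X^\top$. For $m=72{,}000$ and $\epsilon=0.01$, this requires more than seven million prior degrees of freedom.

The dependence on $\epsilon$ can be removed. Suppose only that
$$s>q+1,\qquad n+a-2>2p+mq.$$
Since $I-H\succ0$, both parts of (2) hold for $\epsilon$ close to $1$. Corollary 2.2 then gives $\gamma>0$. The conclusions above follow for every $\epsilon>0$, and for $\epsilon=0$ whenever $p_*>0$.

## 4 Discussion

Forced synchronization is unnecessary for the convergence of ADDA, but the pattern of the reports matters for its speed. A homogeneous schedule with $p_*=1/L$ multiplies the relaxation time by at most $L$. A guarantee of one report per worker in each window of $L$ iterations allows a factor of order $L^2/\log^2L$.

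Three limitations remain. First, our geometric bounds concern square-integrable initial densities or, in Corollary 2.2, almost every initial state. The drift arguments of [1] cover every initial state in their three models when $\epsilon>0$. Second, Theorems 2.2 and 2.3 match for $\gamma\le1/(4\log_2^2L)$, and we do not know the exact dependence on $L$ for fixed $\gamma$. Third, reporting times that depend on the values being drawn can change the invariant distribution, and they lie outside our framework.

## A Supplement: Proofs

### A.1 Preliminaries

Unmarked norms are $L^2$ norms. Let $P$ be conditional expectation given $x$ under $\Pi$. Let $Q_S$ integrate out $x_S$ against $\prod_{i\in S}f_i(\cdot\mid\theta)$, and write $Q_i=Q_{\{i\}}$ and $Q=Q_{[k]}$. For each fixed $\theta$, the $Q_S$ are orthogonal projections with $Q_SQ_T=Q_{S\cup T}$.

The AD-I operator $\bar Q_t=\sum_Sw_t(S\mid\theta)Q_S$ is self-adjoint, and $0\le\bar Q_t\le I$. On functions of $x$ we have $K_t=P\bar Q_t$ and $K_{\rm DA}=PQ$, which are positive self-adjoint contractions. If $\Phi_{t-1}$ has density $h$ with respect to $\Pi$, then $\Phi_t$ has density $P\bar Q_th$. Thus, from time $1$ onward, densities are functions of $x$ and evolve by the $K_t$.

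Under Assumption 2.1, define the seminorms $N_i(h)=\|g^{1/2}(h-Q_ih)\|\le\|h\|$. For fixed $\theta$ and $i\in S$ we have $I-Q_S\ge I-Q_i$. Hence, for $h\in L^2(\Pi_x)$,
$$\|h\|^2-\|K_th\|^2\ge\langle h,(I-\bar Q_t)h\rangle\ge E\big[p_{t,i}(\theta)(h-Q_ih)^2\big]\ge a_{t,i}N_i(h)^2.\tag{3}$$

For $A\subseteq[k]$, put $K_A=PQ_A$ on $L^2(\Pi_x)$. By the spectral theorem, $K_A^n$ converges strongly to the projection $E_A$ onto the fixed space of $K_A$. Therefore $E_A$ contracts the $L^1$ and $L^\infty$ norms. A fixed function $u$ satisfies $\|Q_Au\|=\|u\|$, so $Q_Su=u$ for all $S\subseteq A$.

**Lemma A.1.** *Let $h_n$ be functions of $x$ with $|h_n|\le1$. If $N_i(h_n)\to0$ for all $i\in A$, then $\|h_n-E_Ah_n\|\to0$.*

*Proof.* We first show that
$$\eta_m:=\sup_{|h|\le1}\|K_A^mh-E_Ah\|_1\longrightarrow0.$$
Fix $\delta>0$. Approximate $f(\theta\mid x)$ to within $\delta$ in $L^1(\Pi_x\times\nu)$ by a finite sum $\sum_l\phi_l(x)\psi_l(\theta)$, with $\phi_l$ bounded and $\psi_l\in L^1(\nu)$.

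If $|h|\le1$, then $Q_Ah$ is a function of $(x_{A^c},\theta)$ bounded by $1$. So $K_Ah$ is within $\delta$ in $L^1(\Pi_x)$ of $\sum_l\phi_lb_l$, where $b_l=\int(Q_Ah)\psi_l\,d\nu$. The function $b_l$ depends only on $x_{A^c}$, and $|b_l|\le\|\psi_l\|_{L^1(\nu)}$. Multiplication by $b_l$ commutes with $K_A$, and hence with $E_A$. Since $E_AK_A=E_A$,
$$\eta_{m+1}\le2\delta+\sum_l\|\psi_l\|_{L^1(\nu)}\,\|(K_A^m-E_A)\phi_l\|_1 .$$
The sum tends to zero and $\delta$ is arbitrary, so $\eta_m\to0$.

For every $\delta>0$ we have $\|h_n-Q_ih_n\|^2\le N_i(h_n)^2/\delta+4\Pi(g<\delta)$. It follows that
$$\|h_n-K_Ah_n\|\le\sum_{i\in A}\|h_n-Q_ih_n\|\to0.$$
Finally, $\|h_n-E_Ah_n\|_1\le m\|h_n-K_Ah_n\|+\eta_m$. Letting $n\to\infty$ and then $m\to\infty$ gives convergence in $L^1$. Boundedness gives convergence in $L^2$. ∎

### A.2 Proofs of Theorem 2.1 and Corollary 2.1

**Part (a).** The $K_t$ are $L^1$ contractions, and bounded functions are dense in $L^1$. It therefore suffices to prove $\|h_t\|\to0$ when $h_t=K_th_{t-1}$ starts from a mean-zero function of $x$ bounded by $1$. By (3),
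$$\sum_t\sum_ia_{t,i}N_i(h_{t-1})^2<\infty.\tag{4}$$
Choose times $t_n\to\infty$ along which every $N_i(h_{t_n})$ converges. Let $A$ be the set of $i$ with limit zero, and put $u_n=E_Ah_{t_n}$. Lemma A.1 gives $\|h_{t_n}-u_n\|\to0$.

Suppose that $A\ne[k]$, and let $\sigma>0$ be the smallest of the remaining limits. Since $|u_n|\le1$ and $Q_Su_n=u_n$ for $S\subseteq A$, we have $|K_tu_n-u_n|\le2\sum_{i\notin A}a_{t,i}$. Thus, for $t\ge t_n$,
$$\|h_t-u_n\|\le\|h_{t_n}-u_n\|+2b_{n,t},\qquad b_{n,t}=\sum_{t_n<s\le t}\ \sum_{i\notin A}a_{s,i}.$$
Let $\tau_n$ be the first $t$ with $b_{n,t}\ge\sigma/4$, which is finite by fairness. For $t_n\le t<\tau_n$ we get $\|h_t-h_{t_n}\|\le\sigma/2+o(1)$. For large $n$, it follows that $N_i(h_t)\ge\sigma/4$ for all such $t$ and all $i\notin A$. The terms of (4) with $t_n<t\le\tau_n$ then sum to at least $(\sigma/4)^3$, which contradicts (4).

Hence $A=[k]$. Then $u_n=Qu_n$ is almost surely both a function of $x$ and a function of $\theta$. It is constant by irreducibility and has mean zero, so $u_n=0$. Since $\|h_t\|$ is nonincreasing, it tends to zero.

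**A criterion for individual initial states.** Let $U_t=S_1\cup\dots\cup S_t$. For $t\ge1$, the law of $(x_A^{(t)},\theta^{(t)})$ restricted to $\{U_t=A\}$ is absolutely continuous with respect to $\mu_A\times\nu$. This follows by induction and Fubini's theorem. The retained coordinates in $A$ have an absolutely continuous law by the induction hypothesis, while the new blocks and then the new parameter have conditional densities.

In particular, the law of $\Phi_s$ restricted to the event $G_s=\{U_s=[k],\,f(\Phi_s)>0\}$ is absolutely continuous with respect to $\Pi$. Applying (a) from time $s$ gives
$$\limsup_t\|\mathcal L(\Phi_t)-\Pi\|_{\rm TV}\le\Pr(G_s^c).$$
For (b) and (c), it remains to show that every worker reports at least once almost surely.

**Part (b).** We have $\Pr(i\notin U_t)\le\prod_{s\le t}(1-a_{s,i}\inf g)$, which tends to zero by fairness.

**Part (c).** Suppose otherwise. Then there are $B\ne\emptyset$, $s\ge1$ and $\eta>0$ such that the decreasing events $C_t=\{U_s=U_t=B^c\}$, $t\ge s$, all have probability at least $\eta$. On these events $x_B$ keeps its initial value. Let $\lambda_t$ be the law of $(x_{B^c}^{(t)},\theta^{(t)})$ restricted to $C_t$. Let $\Pi^B$ be the probability measure with density proportional to $f(x_B,\cdot)$, which exists by hypothesis.

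Since $f>0$, we have $\lambda_s\ll\Pi^B$. Hence $\lambda_s\le C\Pi^B+\lambda'$ for a constant $C$ and a measure $\lambda'$ of mass at most $\eta/4$. The sub-Markov kernel taking $\lambda_t$ to $\lambda_{t+1}$ uses only sets $S\subseteq B^c$, so it maps $\Pi^B$ to a measure bounded by $\Pi^B$. For a sufficiently small $\delta>0$ and all $t\ge s$, therefore,
$$\lambda_t(g<\delta)\le C\,\Pi^B(g<\delta)+\eta/4\le\eta/2.$$
For $i\in B$ this gives
$$\Pr(C_t)-\Pr(C_{t+1})\ge\int p_{t+1,i}\,d\lambda_t\ge a_{t+1,i}\,\delta\eta/2.$$
Summing over $t$ contradicts fairness.

**The converse.** If the parent is not irreducible, then $\Pi$ conditioned on an offending event is invariant under every iteration. If $\sum_ta_{t,i}<\infty$, choose a set $C$ with $0<\Pi(x_i\in C)<1$ and start at time $s$ from $\Pi(\cdot\mid x_i\in C)$. For all $t\ge s$,
$$\Pr(x_i^{(t)}\in C)\ge1-\sum_{u>s}a_{u,i}.$$
The right side exceeds $\Pi(x_i\in C)$ when $s$ is large, so (1) fails. ∎

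**Proof of Corollary 2.1.** Harris ergodicity is equivalent to (1) from every state [17, Theorem 1]. The two conditions are sufficient by part (b), and their necessity was shown above and in Section 2.2. If $f>0$, then $\Pi$ is equivalent to a product measure, which gives irreducibility.

Under the hypotheses of [1], the parent is Harris ergodic and hence irreducible. The state has a law absolutely continuous with respect to $\Pi$ from the first forced synchronization onward. Thus $\Pr_z\{f(\Phi_t)=0\}\le(1-\epsilon)^t$. ∎

### A.3 An Inequality for Commuting Projections

**Lemma A.2.** *Let $P,R_0,\dots,R_{L-1}$ be orthogonal projections on a real Hilbert space, and suppose that the $R_t$ commute with one another. Let $h_0=Ph_0$ and $h_{t+1}=P(I-R_t)h_t$. Put*
$$R=I-\prod_t(I-R_t),\qquad\Lambda=\sum_t\|R_th_t\|^2.$$
*Then, for an absolute constant $C$,*
$$\|Rh_0\|^2\le L\Lambda\,\min\Big\{24,\ \frac{C}{\log^2(2L)}\Big\}.$$

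For a nonnegative sequence $y$ on $\mathbb Z$, write $|y|$ for its $\ell^2$ norm and define
$$M^+y(t)=\sup_{n\ge1}\frac1n\sum_{s=t}^{t+n-1}y_s,\qquad M^-y(t)=\sup_{n\ge1}\frac1n\sum_{s=t-n}^{t-1}y_s.$$
We use the Hardy–Littlewood inequality $|M^\pm y|\le2|y|$ [18]. The summation over scales in Step 2 is modeled on the classical estimate for the Marcinkiewicz integral, and Step 4 is a dyadic chaining argument of Rademacher–Menshov type.

*Proof.* The case $\Lambda=0$ is immediate, so assume $\Lambda>0$. Set $R_t=0$ outside $\{0,\dots,L-1\}$, and extend $h_t$ by $h_0$ for $t<0$ and by $h_L$ for $t>L$. With $v_t=R_th_t$, we have $h_t-h_{t+1}=Pv_t$ for all $t\in\mathbb Z$. Define
$$F(\ell)=\ell^{-2}\sum_{t\in\mathbb Z}\|h_t-h_{t+\ell}\|^2,\qquad\phi_j=F(2^j)/\Lambda.$$
We have $F(1)\le\Lambda$, and the triangle inequality gives $F(2\ell)\le F(\ell)$. Hence $1\ge\phi_0\ge\phi_1\ge\cdots$. Steps 1–3 show that $\phi_j=O(j^{-2})$.

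*Step 1: simultaneous diagonalization.* For $B\subseteq\{0,\dots,L-1\}$, let
$$R^B=\prod_{t\in B}R_t\prod_{t\notin B}(I-R_t).$$
These are mutually orthogonal projections with sum $I$. Fix $m=2^n$ with $n\ge1$. Suppressing the dependence on $B$, put
$$c_t=R^Bh_t,\qquad \tilde c_t=\frac1m\sum_{s=t}^{t+m-1}c_s,$$
$$y_t=\|R^Bv_t\|=1_B(t)\|c_t\|,\qquad z_t=\|c_t-c_{t+1}\|,\qquad\tilde z_t=\|\tilde c_t-\tilde c_{t+1}\|.$$
Since $\tilde c_t-\tilde c_{t+1}=(c_t-c_{t+m})/m$,
$$\sum_B|y|^2=\Lambda,\qquad\sum_B|z|^2\le\Lambda,\qquad\sum_B|\tilde z|^2=F(m).\tag{5}$$
Because $P$ is an orthogonal projection,
$$\|h_t-h_{t+\ell}\|^2=\langle h_t-h_{t+\ell},\,v_t+\dots+v_{t+\ell-1}\rangle.$$
Writing $Y_{t,\ell}=\ell^{-1}\sum_{s=t}^{t+\ell-1}y_s$, we obtain
$$F(\ell)\le\sum_B\sum_t\ell^{-1}Y_{t,\ell}\,\|c_t-c_{t+\ell}\|.\tag{6}$$

*Step 2: summation over scales.* Let $\ell\ge m$. A term of (6) vanishes unless $B$ meets $[t,t+\ell-1]$. In that case let $b$ and $b'$ be the first and last points of the intersection, so that $\|c_b\|=y_b$ and $\|c_{b'}\|=y_{b'}$. For each $u\in\{t,b,b',t+\ell\}$, the Cauchy–Schwarz inequality gives
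$$\|c_u-\tilde c_u\|\le\sum_{s=u}^{u+m-2}z_s\le\Big(m\sum_{s=t}^{t+2\ell-1}z_s^2\Big)^{1/2}.$$
Consequently,
$$\|c_t-c_{t+\ell}\|\le\|\tilde c_t-\tilde c_b\|+\|\tilde c_{b'}-\tilde c_{t+\ell}\|+e_{t,\ell},\tag{7}$$
where
$$e_{t,\ell}=4\Big(m\sum_{s=t}^{t+2\ell-1}z_s^2\Big)^{1/2}+2\Big(\sum_{s=t}^{t+\ell-1}y_s^2\Big)^{1/2}.$$
As sequences in $t$, we have $|Y_{\cdot,\ell}|\le|y|$ and $|e_{\cdot,\ell}|\le4\sqrt{2m\ell}\,|z|+2\sqrt\ell\,|y|$. By (5) and Cauchy–Schwarz, the last term of (7) contributes at most $8\Lambda\sqrt{m/\ell}$ to (6).

For the first term of (7),
$$\ell^{-1}Y_{t,\ell}\|\tilde c_t-\tilde c_b\|\le\frac{b-t}{\ell}\,M^+y(t)\,M^+\tilde z(t).$$
For fixed $t$ and $B$, the point $b$ does not depend on $\ell$, and only $\ell>b-t$ contributes. The sum of $(b-t)/\ell$ over these powers of two is at most $2$. The total over $t$ and dyadic $\ell$ is therefore at most
$$2|M^+y|\,|M^+\tilde z|\le8|y|\,|\tilde z|.$$
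The second term of (7) has the same bound: fix the right endpoint $u=t+\ell$, note that only $\ell\ge u-b'$ contributes, and use $M^-$.

Now sum (6) over $\ell=2^j$ with $j>2n$. Using (5) and Cauchy–Schwarz over $B$,
$$\sum_{j>2n}\phi_j\le16\phi_n^{1/2}+8\sum_{j>2n}2^{(n-j)/2}\le16\phi_n^{1/2}+20\cdot2^{-n/2}.\tag{8}$$

*Step 3: the recursion.* By monotonicity, the left side of (8) is at least $2n\phi_{4n}$. With $\psi_n=n\phi_n^{1/2}$, this gives
$$\psi_{4n}^2\le128\psi_n+160\,n2^{-n/2}\le128\psi_n+170.$$
Since $\psi_1\le1$, induction gives $\psi_{4^i}\le130$ for all $i\ge0$. Using monotonicity between consecutive powers of four, we conclude that
$$\phi_j^{1/2}\le\min\{1,\ 520/(j+1)\},\qquad j\ge0.\tag{9}$$

*Step 4: chaining.* Fix $B\ne\emptyset$, and let $\tau=\min B$ and $J=\lceil\log_2L\rceil$. Put
$$F_B(\ell)=\ell^{-2}\sum_t\|c_t-c_{t+\ell}\|^2,\qquad A_j(t)=2^{-j}\sum_{s=t}^{t+2^j-1}c_s,$$
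so that $\sum_BF_B=F$ and $A_0(t)=c_t$. We have the identities
$$A_j(t)-A_{j+1}(t)=2^{-j-1}\sum_{s=t}^{t+2^j-1}(c_s-c_{s+2^j}),$$
$$A_J(0)-A_J(\tau)=2^{-J}\sum_{s=0}^{\tau-1}(c_s-c_{s+2^J}).$$
By Cauchy–Schwarz, their norms are at most $\frac12 2^{j/2}F_B(2^j)^{1/2}$ and $2^{J/2}F_B(2^J)^{1/2}$, respectively. Telescoping at $t=0$ and $t=\tau$ gives
$$\|c_0\|\le y_\tau+\|c_0-c_\tau\|\le|y|+\sum_{j=0}^J2^{j/2}F_B(2^j)^{1/2}.$$
Since $R=\sum_{B\neq\emptyset}R^B$, Minkowski's inequality over $B$ yields
$$\|Rh_0\|\le\Lambda^{1/2}\Big(1+\sum_{j=0}^J2^{j/2}\phi_j^{1/2}\Big).$$
As $2^J<2L$, the first bound in (9) makes the bracket at most $2(1+\sqrt2)\sqrt L\le\sqrt{24L}$. The second makes it $O\big(2^{J/2}/(J+1)\big)=O\big(\sqrt L/\log(2L)\big)$. ∎

### A.4 Proof of Theorem 2.2

Relabel the window as $0,\dots,L-1$. Consider an auxiliary probability space carrying $(x,\theta)\sim\Pi$ and sets $S_0,\dots,S_{L-1}$. Given $\theta$, the sets are independent of one another and of $x$, with laws $w_t(\cdot\mid\theta)$. The same $\theta$ is used for all of them.

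On the $L^2$ space of these variables, let $P$ be conditional expectation given $x$. Let $Q_{S_t}$ integrate out $x_{S_t}$ with $\theta$ and all the sets held fixed. The operators $R_t=I-Q_{S_t}$ are commuting orthogonal projections, and for a function $h$ of $x$,
$$P(I-R_t)h=E\Big[\sum_Sw_t(S\mid\theta)Q_Sh\ \Big|\ x\Big]=K_th.$$
Take $h_0=h\in L_0^2$ in Lemma A.2. Then $h_L=K_{L-1}\cdots K_0h$. Since $\|h_{t+1}\|^2\le\|h_t\|^2-\|R_th_t\|^2$,
$$\Lambda\le\|h\|^2-\|h_L\|^2.\tag{10}$$

Here $R=I-Q_U$ with $U=\bigcup_tS_t$, and $\Pr(i\in U\mid\theta)\ge\alpha$ for all $i$ and $\theta$. As in the martingale proof of the Efron–Stein inequality, put $\Delta_i=Q_{[i-1]}(I-Q_i)$. For fixed $\theta$, these are mutually orthogonal projections with sum $I-Q$. If $i\in U$, the range of $\Delta_i$ lies in that of $I-Q_U$. Hence $I-Q_U\ge\sum_{i\in U}\Delta_i$. Since $U$ and $x$ are independent given $\theta$,
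$$\|Rh\|^2\ge\alpha\sum_i\|\Delta_ih\|^2=\alpha\langle h,(I-K_{\rm DA})h\rangle\ge\alpha\gamma\|h\|^2.\tag{11}$$
Lemma A.2, (10) and (11) prove the theorem with $c=1/C$. ∎

### A.5 Proof of Theorem 2.3

**Gaussian models.** Let $M$ be a symmetric $k\times k$ matrix with $\gamma I\preceq M\preceq I$, and suppose that $Mu=\gamma u$ for a unit vector $u$. Take independent $\theta,\xi\sim N(0,I_k)$, and set
$$x=(M^{-1}-I)^{1/2}\theta+\xi.$$
The coordinates of $x$ are independent given $\theta$. Also $\operatorname{Cov}(x)=M^{-1}$ and $E[\xi\mid x]=Mx$.

Let $h_c(x)=c^\top x$, and let $c_S$ be $c$ with its coordinates outside $S$ set to zero. Since $(I-Q_S)h_c=c_S^\top\xi$,
$$PQ_Sh_c=h_{c-Mc_S},\qquad\|h_c\|^2=c^\top M^{-1}c.$$
The norm of $K_{\rm DA}$ is the squared maximal correlation of $x$ and $\theta$. For jointly Gaussian vectors it is attained by linear functions [23, Chapter 10]. It therefore equals the largest eigenvalue of $I-M$, and the parent gap is $\gamma$.

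Index the window by $0,\dots,L-1$, and write $|\cdot|$ for the Euclidean norm. Suppose that
$$c_{t+1}=c_t-Mv_t,\qquad v_t=(c_t)_{S_t}.\tag{12}$$
Then $\|h_{c_t}\|^2-\|h_{c_{t+1}}\|^2=2|v_t|^2-v_t^\top Mv_t\le2|v_t|^2$. Also $\|h_{c_0}\|^2\ge(u^\top c_0)^2/\gamma$. Hence
$$1-\rho^2\le\frac{2\gamma\sum_t|v_t|^2}{(u^\top c_0)^2}.\tag{13}$$
We prescribe the vectors $v_t$ and $d_t=Mv_t$ first, and construct $M$ afterwards.

**The workers.** Choose positive $\kappa_j,\delta_j$ for $0\le j<J$ so that $e_j=\kappa_j\delta_j$ satisfies
$$e_0+\delta_0^2+\gamma(4+\kappa_0^2)\le1,\qquad e_{j-1}-e_j\ge\delta_j^2+\gamma\kappa_j^2\quad(1\le j<J).\tag{14}$$
If $\gamma\le1/(4J^2)$, take $\kappa_j=1$ and $\delta_j=1/(2j+2)$. Then (14) holds because $3/4+5\gamma\le1$, $\delta_{j-1}-\delta_j\ge2\delta_j^2$ and $\delta_j^2\ge\gamma$. Otherwise take $\kappa_j^2=(1+2\sqrt\gamma)^{-j}$ and $\delta_j=\sqrt\gamma\,\kappa_j$. The second condition is then an equality. The first reads $\sqrt\gamma+6\gamma\le1$, which holds for $\gamma\le1/9$.

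A dyadic interval of level $j$ is a set $A=\{l2^j,\dots,(l+1)2^j-1\}\subseteq\{0,\dots,L-1\}$. For $j<J$, let $A'$ be the other half of the level $j+1$ interval containing $A$. Put $b=(e_{J-1}/L)^{1/2}$. The table defines the workers, their reporting times, and the rows of two $k\times L$ matrices $V$ and $D$.

| Type | One worker for each | Reports at | Row of $V$ | Row of $D$ |
|---|---|---|---|---|
| 1 | dyadic $A$ of level $j<J$ | all $t\in A$ | $\kappa_j1_A$ | $\delta_j1_{A'}$ |
| 2 | $\tau\in\{0,\dots,L-1\}$ | $t=\tau$ | $2\cdot1_{\{\tau\}}$ | $1_{\{\tau\}}$ |
| 3 | $\tau\in\{0,\dots,L-1\}$ | $t=\tau$ | $0$ | $(b,\dots,b)$ |

There are $4L-2$ workers. Each reports at least once, and exactly $J+2$ report at each iteration. Let $v_t$ and $d_t$ be the columns of $V$ and $D$.

**The matrix $M$.** Let $T_j=\sum_A1_A1_A^\top\succeq0$, where the sum runs over the intervals of level $j$. Then $T_0=I$, the matrix $T_J$ has all entries equal to one, and $\sum_A1_A1_{A'}^\top=T_{j+1}-T_j$. Therefore
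$$V^\top V=4T_0+\sum_{j<J}\kappa_j^2T_j,\qquad V^\top D=2T_0+\sum_{j<J}e_j(T_{j+1}-T_j),$$
$$D^\top D=T_0+\sum_{j<J}\delta_j^2T_j+e_{J-1}T_J.$$
In particular, $V^\top D$ is symmetric. Put $E=D-\gamma V$ and $G=V^\top E$. Comparing the coefficients of the $T_j$ and using (14), we find $G\succeq D^\top D\succeq I$. It follows that $V^\top D\succeq0$ and
$$(1-\gamma)G-E^\top E=(G-D^\top D)+\gamma V^\top D\succeq0.$$
Define
$$M=\gamma I+EG^{-1}E^\top.$$
The second summand is positive semidefinite, and its norm is $\|G^{-1/2}E^\top EG^{-1/2}\|\le1-\gamma$. Thus $\gamma I\preceq M\preceq I$. Since $E^\top V=G$, we also have $MV=D$.

Let $u$ be the unit vector supported on the type 3 workers with entries proportional to $\tau-(L-1)/2$. These entries sum to zero, so $E^\top u=0$ and $Mu=\gamma u$.

**The trajectory.** Set $c_t=c_0-\sum_{s<t}d_s$. Choose each coordinate of $c_0$ so that $c_t$ and $v_t$ agree in that coordinate at the worker's first reporting time. For a type 1 worker, the row of $D$ vanishes on $A$, so the agreement persists throughout $A$. The other workers report only once. Hence (12) holds.

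The coordinate of $c_0$ for the type 3 worker $\tau$ is $b\tau$. Thus
$$(u^\top c_0)^2=\frac{b^2L(L^2-1)}{12}=\frac{e_{J-1}(L^2-1)}{12},\qquad|v_t|^2=4+\sum_j\kappa_j^2.$$
Since $L\ge8$, (13) gives
$$1-\rho^2\le\frac{64}{63}\cdot\frac{24\gamma\,(4+\sum_j\kappa_j^2)}{e_{J-1}L}.$$
For the first choice of weights, the right side is $\frac{64}{63}\,48\gamma J(J+4)/L$, which is at most $114\gamma J^2/L$ because $J\ge3$. For the second choice, $\sum_j\kappa_j^2\le1+1/(2\sqrt\gamma)$, and the right side is at most
$$\frac{64}{63}\,(120\sqrt\gamma+12)\,\frac{(1+2\sqrt\gamma)^{J-1}}{L}\le53\,L^{-1+\log_2(1+2\sqrt\gamma)}.$$

Finally, let $W$ be the operator of the forward window. Its factors are self-adjoint, so the reversed window has operator $W^*$. Therefore $\|(W^*W)^n\|=\rho^{2n}$. ∎

### A.6 Proof of Corollary 2.2

For $L=1$ we have $\alpha=p_*$ and $\|Rh\|^2=\langle h,(I-K_1)h\rangle$. Together with $Q_S\ge Q$, inequality (11) gives
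$$p_*(I-K_{\rm DA})\le I-K_1\le I-K_{\rm DA}.\tag{15}$$
Both $K_1$ and $K_{\rm DA}$ are positive, so the gap bounds follow.

If the parent is not irreducible, neither chain is geometrically ergodic. If it is irreducible, Theorem 2.1(b) applies to both chains at almost every state. They and their $x$-marginal chains are then irreducible and aperiodic on absorbing sets of full measure. We use two facts about such chains [19, 20]. Under geometric ergodicity, the prefactor $C$ can be chosen integrable. Under reversibility, geometric ergodicity is equivalent to an operator norm below one on mean-zero functions.

The first fact lets geometric ergodicity pass between a joint chain and its $x$-marginal chain, by integrating over the first AD-I step or over the initial parameter. The second fact, applied to the marginal chains, combines with (15) to prove the equivalence.

Now let $\gamma>0$, and let $\varphi\in L^2(\Pi)$ have mean zero. The joint transition operator $T=\bar Q_1P$ satisfies $T^t\varphi=\bar Q_1K_1^{t-1}P\varphi$ for $t\ge1$. Hence $\sum_{t\ge0}T^t\varphi$ converges in $L^2$ and solves the Poisson equation. This gives the CLT in stationarity [21]. For a Harris ergodic chain, the CLT extends to every initial state [22, Proposition 17.1.6].

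If $\varphi$ depends only on $\theta$, then $\bar Q_1\varphi=\varphi$, so
$$\sigma^2_{\rm ADDA}=\|\varphi\|^2+2\langle P\varphi,(I-K_1)^{-1}P\varphi\rangle.$$
The same formula holds for the parent with $K_{\rm DA}$ in place of $K_1$. Inversion reverses the operator inequalities (15), which gives the variance bounds. ∎
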